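\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\herd{\mathrm{herd}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\title{Which Lockdown Minimizes the SIR Final Size?\\ A Short Proof of a Theorem of Bliman and Duprez}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When social distancing is limited in intensity and confined to one time window of given length, which policy minimizes the final size of an SIR epidemic?
Bliman and Duprez showed that the only answer is a lockdown of full intensity and full length, and they characterized its starting date.
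We give a short self-contained proof, for positive initial proportions of susceptible and infected individuals.
It compares an arbitrary policy with the candidate at equal values of the first integral of the uncontrolled system.
One differential inequality then yields existence, shape and uniqueness of the optimum, even among all measurable policies with the same bounds on intensity and total effort.
Total lockdown is included, after a necessary renormalization of the criterion for the starting date.
\end{abstract}

\section{Introduction}

In the SIR model \cite{KM}, a temporary reduction of contacts cannot keep the susceptible proportion above the herd immunity threshold forever.
It can however limit the overshoot, and hence the \emph{final size} of the epidemic.
When the intervention must take place in a prescribed interval $[0,D]$, the best policy was found by Ketcheson \cite{K} and by Bliman, Duprez, Privat and Vauchelet \cite{BDPV}.

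Bliman and Duprez \cite[Theorem 1]{BD} prescribed only the length $D$ of this interval.
They proved that the optimal control is unique, that it applies the strongest admissible distancing on an interval $[T^*,T^*+D]$, and that $T^*$ is determined by a scalar criterion.
Their proof starts from the optimal control theorem of \cite{BDPV}.
It continues with a compactness argument and with reductions to two parameters and then to one.
The trajectory is finally differentiated with respect to the starting date, in order to derive the criterion and study its monotonicity.

Other classes of policies have also been considered.
Feng, Iyer and Li \cite{FIL} studied partial lockdowns made of finitely many intervals of given total length.
By shifting these intervals they showed that a single one is best, and obtained an integral condition that is necessary for optimality.
Britton and Leskel\"a \cite{BL} allowed piecewise continuous policies of bounded intensity and bounded total effort.
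They reduce this problem to \cite{FIL} by approximation, and invoke \cite{BD} for the existence and uniqueness of the starting date.
Optimality of a single interval under such an $L^1$ constraint is also the subject of \cite{BBLRV}.\footnote{Our description of \cite{BBLRV} rests on its abstract. Statements of \cite{BD,BL,FIL} are quoted and numbered according to the arXiv versions.}

We prove here the theorem of \cite{BD} without using any of these results.
The point is that the integral condition of \cite{FIL} is \emph{sufficient} for strict global optimality, and that this can be checked directly.
To do so we match two trajectories at equal values of $S+I-\frac\gamma\beta\ln S$, and not at equal times.
The bound on the intensity then says that the ratio of the two susceptible proportions is monotone, and the inequality $1-e^{-z}\leq z$ leads to the conclusion.
The proof needs no maximum principle, no compactness or approximation of controls, and no derivative with respect to the starting date.

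Several ingredients are borrowed.
The expression of the final size through the first integral is used in \cite{BD,BDPV,FIL,K}.
The integral $Q$ below is, up to a constant factor, that of \cite{FIL}.
Replacing time by a monotone function of the state goes back to \cite{KM}; see \cite{RKB} for a recent use in the timing of interventions.
Deducing sufficiency of a first order condition from concavity is a classical principle of optimal control \cite{M}.
Our contribution is the comparison argument of Proposition \ref{pr:main}.

Section \ref{se:results} sets out the problem and the statements, Section \ref{se:proof} contains the whole proof, and Section \ref{se:conclusion} comments on the method.

\section{Problem description and main results}
\label{se:results}

Let $\beta,\gamma>0$. We study the controlled system
\begin{equation}\label{SIR}
\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\gamma I,\qquad t\geq 0,
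\end{equation}
where $u$ is measurable with values in $[0,1]$. Controls that agree almost everywhere are identified.
Throughout, the initial data satisfy
\[
S_0>0,\qquad I_0>0,\qquad S_0+I_0\leq 1.
\]
(If $S_0I_0=0$, then $S$ is constant whatever the control.)
The solutions are positive and Lipschitz continuous, and both $S$ and $S+I$ are nonincreasing. Put
\[
S_\infty(u):=\lim_{t\to+\infty}S(t),\qquad S_\herd:=\frac\gamma\beta.
\]
To minimize the final size is to maximize $S_\infty(u)$.

Fix $\alpha\in[0,1)$ and $D>0$.
For $T\geq0$, let $\cU_{\alpha,T,T+D}$ be the set of controls with values in $[\alpha,1]$ on $[T,T+D]$ and equal to $1$ elsewhere.
Let $u_{T,T+D}$ be the element of this set that equals $\alpha$ on $[T,T+D]$, and $(S^T,I^T)$ the corresponding solution of \eqref{SIR}.
The starting date is characterized in \cite{BD} by means of
\[
\psi(T):=1-\frac{I^T(T+D)}{I^T(T)}+(\alpha-1)\gamma\int_T^{T+D}\frac{I^T(T+D)}{I^T(t)}\,dt .
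\]
Following \cite{FIL}, we also use
\[
Q(T):=\int_T^{T+D}\frac{S_\herd-S^T(t)}{I^T(t)}\,dt .
\]
Integrating $\frac{d}{dt}(1/I^T)=(\gamma-\alpha\beta S^T)/I^T$ over $[T,T+D]$, as in the proof of \cite[Lemma 2.1]{FIL}, gives
\begin{equation}\label{eq:psiQ}
\psi(T)=\alpha\beta\, I^T(T+D)\,Q(T).
\end{equation}

\begin{theorem}[Bliman and Duprez]\label{th:main}
Let $\alpha\in[0,1)$ and $D>0$. The problem
\begin{equation}\label{OCP}\tag{$\mathcal P_{\alpha,D}$}
\sup_{T\geq0}\ \sup_{u\in\cU_{\alpha,T,T+D}}S_\infty(u)
\end{equation}
has exactly one optimal control, which is of the form $u_{T^*,T^*+D}$.
The date $T^*$ and the optimal trajectory $(S^*,I^*)$ have the following properties.
\begin{enumerate}
\item[(i)] If $Q(0)\geq0$, then $T^*=0$. If $Q(0)<0$, then $T^*$ is the only zero of $Q$.
When $\alpha>0$, the same holds with $\psi$ in place of $Q$.
\item[(ii)] Suppose $T^*>0$. Then $S^*(T^*)>S_\herd$ when $\alpha>0$, and $S^*(T^*)=S_\herd$ when $\alpha=0$.
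\item[(iii)] For fixed $S_0\in(S_\herd,1)$, one has $T^*\to+\infty$ as $I_0\to0^+$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{BD}, criterion (i) is written with $\psi$ for every $\alpha\in[0,1)$.
By \eqref{eq:psiQ}, $\psi$ vanishes identically when $\alpha=0$.
Read literally, the criterion would then give $T^*=0$, which is wrong if $S_0>S_\herd$.
The proof in \cite{BD} handles $\alpha=0$ separately, and finds the date at which the uncontrolled epidemic reaches $S_\herd$.
This is also the date given by $Q$, so the formulation above covers both cases.
\end{remark}

Apart from the bounds $\alpha\leq u\leq1$, the proof uses only the total effort of a competing control. Every $\cU_{\alpha,T,T+D}$ is contained in
\[
\cV_{\alpha,D}:=\Big\{u\in L^\infty(0,+\infty):\ \alpha\leq u\leq1,\ \int_0^{+\infty}(1-u)\,dt\leq(1-\alpha)D\Big\},
\]
and we obtain the next statement at the same time.

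\begin{theorem}\label{th:budget}
Let $\alpha\in[0,1)$ and $D>0$. The control $u_{T^*,T^*+D}$ of Theorem \ref{th:main} is the only maximizer of $S_\infty$ in $\cV_{\alpha,D}$.
\end{theorem}

The optimality of this control among the piecewise continuous elements of $\cV_{\alpha,D}$ is \cite[Theorem 1]{BL}; see also \cite{BBLRV}.

\section{Proof of Theorems \ref{th:main} and \ref{th:budget}}
\label{se:proof}

Section \ref{se:phi} recalls how $S_\infty$ is read from the first integral.
The comparison is carried out in Section \ref{se:comparison}, and the theorems are deduced from it in Section \ref{se:date}.

\subsection{Final size and first integral}
\label{se:phi}

Let $\Phi(S,I):=S+I-S_\herd\ln S$. The map $\Phi(\cdot,0)$ is decreasing on $(0,S_\herd]$, and along any solution of \eqref{SIR},
\begin{equation}\label{eq:Phi}
\frac{d}{dt}\Phi(S,I)=-\gamma(1-u)I .
\end{equation}
The following facts are standard (compare \cite[Lemma 3.3]{FIL} and \cite[Proposition 3]{BL}).

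\begin{lemma}\label{le:limit}
If $u\in\cV_{\alpha,D}$, then $I(t)\to0$ as $t\to+\infty$, and $0<S_\infty(u)<S_\herd$.
\end{lemma}

\begin{proof}
From $\dot S+\dot I=-\gamma I$ we get $\gamma\int_0^{+\infty} I\,dt\leq1$, and so $S\geq S_0e^{-\beta/\gamma}$.
Since $S$ and $S+I$ converge, $I$ has a limit, which is $0$ by integrability.
If $S\geq S_\herd$ held at all times, we would have $\dot I\geq-\gamma(1-u)I$, hence $I\geq I_0e^{-\gamma(1-\alpha)D}$, a contradiction.
\end{proof}

\subsection{Comparison at equal values of the first integral}
\label{se:comparison}

Call a date $T\geq0$ \emph{critical} if $Q(T)=0$, or if $T=0$ and $Q(0)\geq0$.

\begin{proposition}\label{pr:main}
Let $T$ be critical and $u\in\cV_{\alpha,D}$. If $S_\infty(u)\geq S_\infty(u_{T,T+D})$, then $u=u_{T,T+D}$.
\end{proposition}

\begin{proof}
Let $(S,I)$ be the solution associated with $u$.

\medskip\noindent\textbf{Step 1: matching the two trajectories.}
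By \eqref{eq:Phi}, the function $\Phi(S^T,I^T)$ is constant before $T$ and after $T+D$, and it is $C^1$ with negative derivative on $[T,T+D]$.
By Lemma \ref{le:limit}, it decreases on this interval from $\Phi(S_0,I_0)$ to $m:=\Phi(S_\infty(u_{T,T+D}),0)$.
The function $\Phi(S,I)$ starts from the same value, is nonincreasing, and tends to $\Phi(S_\infty(u),0)\leq m$.
Let $\tau\in(0,+\infty]$ be the first time at which it equals $m$, with $\tau=+\infty$ if $m$ is only its limit.

For $t\in[0,\tau)$, define $\theta(t)\in[T,T+D)$ by
\begin{equation}\label{eq:match}
\Phi\big(S^T(\theta(t)),I^T(\theta(t))\big)=\Phi\big(S(t),I(t)\big).
\end{equation}
Then $\theta$ is Lipschitz continuous, $\theta(0)=T$, and $\theta(t)\to T+D$ as $t\to\tau$. Set
\[
s:=S^T\circ\theta,\qquad i:=I^T\circ\theta,\qquad z:=\ln\frac sS .
\]
The function $z$ is bounded, by Lemma \ref{le:limit}.
Differentiating \eqref{eq:match} with the help of \eqref{eq:Phi}, and then differentiating $z$, we find almost everywhere
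\begin{equation}\label{eq:rates}
\dot\theta=\frac{1-u}{1-\alpha}\,\frac Ii\geq0,\qquad
\dot z=\beta uI-\alpha\beta i\,\dot\theta=\frac{u-\alpha}{1-\alpha}\,\beta I\geq0 .
\end{equation}
Equation \eqref{eq:match} itself reads $I-i=s(1-e^{-z})-S_\herd z$.
Since $i/I+I/i\geq2$ and $1-e^{-z}\leq z$, it follows that
\begin{equation}\label{eq:tangent}
1-\frac iI\ \leq\ \frac{I-i}{i}\ \leq\ \frac{s-S_\herd}{i}\,z ,
\end{equation}
and the second inequality is strict when $z\neq0$.

\medskip\noindent\textbf{Step 2: a differential inequality.}
For $\sigma\in[T,T+D]$, let
\[
G(\sigma):=\int_\sigma^{T+D}\frac{S_\herd-S^T(t)}{I^T(t)}\,dt .
\]
This function is nonnegative, because $S^T$ is nonincreasing.
Indeed, if $S^T(\sigma)\leq S_\herd$, the integrand is nonnegative on $[\sigma,T+D]$.
Otherwise it is negative on $[T,\sigma]$, and $G(\sigma)\geq G(T)=Q(T)\geq0$.
Hence \eqref{eq:rates} and \eqref{eq:tangent} give, almost everywhere on $[0,\tau)$,
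\begin{equation}\label{eq:key}
\frac{d}{dt}\big[G(\theta)z\big]
=\frac{s-S_\herd}{i}\,z\,\dot\theta+G(\theta)\dot z
\ \geq\ \Big(1-\frac iI\Big)\dot\theta
=\dot\theta-\frac{1-u}{1-\alpha},
\end{equation}
with strict inequality where both $u<1$ and $z\neq0$.

The product $G(\theta)z$ vanishes at $t=0$: as $T$ is critical, either $G(T)=0$, or $T=0$ and then $z(0)=0$.
It tends to $0$ as $t\to\tau$, because $G(T+D)=0$ and $z$ is bounded.
Integrating \eqref{eq:key} over $[0,\tau)$ and using $u\in\cV_{\alpha,D}$, we obtain
\begin{equation}\label{eq:squeeze}
0\ \geq\ D-\frac1{1-\alpha}\int_0^\tau(1-u)\,dt\ \geq\ 0 .
\end{equation}

\medskip\noindent\textbf{Step 3: the case of equality.}
Both inequalities in \eqref{eq:squeeze} are therefore equalities.
By the second one, $u=1$ almost everywhere after $\tau$.
By the first one, \eqref{eq:key} is an equality almost everywhere.
Thus $u=1$ almost everywhere outside
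\[
Z:=\{t\in[0,\tau):\ z(t)=0\}.
\]
Since $z$ is monotone, $Z$ is an interval, and \eqref{eq:rates} shows that $u=\alpha$ almost everywhere on $Z$.
By \eqref{eq:squeeze} this interval has length $D$, so that $u=u_{a,a+D}$ with $a:=\min Z$.

Finally, $u=1$ on $[0,a)$ implies $\theta(a)=T$.
The equality $z(a)=0$ then says that the susceptible proportion of the uncontrolled epidemic takes the same value at times $a$ and $T$.
This proportion is strictly decreasing, so $a=T$.
\end{proof}

\subsection{The optimal date and its properties}
\label{se:date}

\paragraph{Existence, uniqueness and property (i).}
The function $Q$ is continuous, since on $[T,T+D]$ the pair $(S^T,I^T)$ follows the flow of \eqref{SIR} with $u\equiv\alpha$, issued from the uncontrolled state at time $T$.
Lemma \ref{le:limit} with $u\equiv1$ gives $S^T(T)<S_\herd$, and hence $Q(T)>0$, for large $T$.
So there is a critical date $T^*$: take $0$ if $Q(0)\geq0$, and otherwise a zero of $Q$ provided by the intermediate value theorem.

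By Proposition \ref{pr:main}, $u_{T^*,T^*+D}$ is the only maximizer of $S_\infty$ in $\cV_{\alpha,D}$.
Being admissible for \eqref{OCP}, it is also the only optimal control of that problem.
The same applies to any critical date, so $T^*$ is the only one.
Together with \eqref{eq:psiQ}, this proves (i) and Theorem \ref{th:budget}.

\paragraph{Property (ii).}
If $T^*>0$, then $Q(T^*)=0$, so $S^*$ takes the value $S_\herd$ at some point of $(T^*,T^*+D)$.
On $[T^*,T^*+D]$, the function $S^*$ is strictly decreasing if $\alpha>0$ and constant if $\alpha=0$. This gives (ii).

\paragraph{Property (iii).}
In all cases $Q(T^*)\geq0$, which forces $S^*(T^*+D)\leq S_\herd$.
From $\dot I^*\leq\beta I^*$ we get $-\dot S^*\leq\beta I^*\leq\beta I_0e^{\beta t}$.
Integration over $[0,T^*+D]$ yields $S_0-S_\herd\leq I_0e^{\beta(T^*+D)}$. For $S_0>S_\herd$, this means that
\[
T^*\geq\frac1\beta\ln\frac{S_0-S_\herd}{I_0}-D .
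\]
Property (iii) follows, and Theorem \ref{th:main} is proved. \qed

\begin{remark}
The continuous function $Q$ vanishes nowhere except possibly at $T^*$, is positive for large $T$, and satisfies $Q(0)<0$ if $T^*>0$.
It is therefore negative on $[0,T^*)$ and positive on $(T^*,+\infty)$.
So $T^*$ can be computed by bisection, as proposed in \cite{BD}.
\end{remark}

\section{Conclusion}
\label{se:conclusion}

The proof has a simple interpretation.
By \eqref{eq:Phi}, lowering $\Phi$ by a small amount costs an effort inversely proportional to the current value of $I$.
At a given level of $\Phi$, the quantity $I$ is a strictly concave function of $\ln S$, so this cost is a strictly convex function of $\ln S$.
In the same variables, the bound $u\geq\alpha$ becomes a monotonicity constraint, as \eqref{eq:rates} shows.
Reaching a given final size with the least effort is thus a convex problem, and \eqref{eq:key} is its optimality certificate, with $G$ as multiplier.
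This explains why the first order condition singles out one date, and why nothing is gained by splitting or softening the lockdown at equal total effort.

The argument relies on the first integral of the SIR model with constant rates. We make no claim about heterogeneous populations or hospital capacity constraints.

\end{document}
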